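\documentclass[prl,reprint,a4paper,nofootinbib]{revtex4-2}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\def\id{\mathbb{I}}
\def\F{\mathbb{F}}
\def\E{\mathbb{E}}
\def\dloc{\delta_{\rm loc}}

\begin{document}

\title{Fermion-to-qubit encodings for asymptotically optimal shadow tomography with single-qubit measurements}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The cost of estimating fermionic reduced density matrices with single-qubit measurements depends on how the fermions are encoded. We ask how small it becomes for the best encoding. We consider Clifford encodings of $n$ modes, measure each copy in a randomly chosen product of Pauli bases, and compare the resulting sample complexity parameter with that of the optimal entangled single-copy measurement. For $k$-body observables with $k$ fixed, the entangled optimum costs order $n^k$, while every ternary-tree mapping, including Jordan--Wigner, parity and Bravyi--Kitaev, costs order $n^{2k}$. For $k=1$ and $2n-1$ a power of three, we give an ancilla-free mapping that needs only $2n-1$ product bases, which is exactly the entangled optimum. For other $n$ we lose at most a factor of nine. A single encoding with $(6+o(1))n$ ancillas attains the entangled optimum up to a factor $1+o(1)$ for every fixed $k$. Conversely, in this model a factor $1+o(1)$ at $k=2$ requires at least $n/154$ ancillas for large $n$.
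\end{abstract}

\maketitle

{\it Introduction.---}
A quantum simulation of fermions usually ends with the estimation of a $k$-body reduced density matrix. On $n$ modes, this amounts to estimating the products of at most $2k$ Majorana operators. A fermion-to-qubit mapping turns these products into Pauli strings, so the task is an instance of Pauli shadow tomography. Without quantum memory, its sample complexity is $\tilde\Theta(1/(\epsilon^2\delta))$ for a parameter $\delta$ of the set of observables~\cite{CGY}.

Xu {\it et al.}~\cite{Xu} observed that $\delta$ depends only on the frustration graph of the observables. They also introduced its counterpart $\delta_\tau$ for measurements that factorize over a partition $\tau$ of the qubits, and proved that Pauli bases are optimal when the parts are single qubits. Unlike $\delta$, the local parameter changes with the Pauli strings that realize the graph. Their molecular benchmarks show this effect: the global variance bounds are identical for the Jordan--Wigner (JW), parity and Bravyi--Kitaev (BK) mappings, and the local ones are not. This suggests optimizing over the mapping as well. Is there an encoding of fermions for which single-qubit measurements are as good as arbitrary measurements on one copy?

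Earlier work points to a large gap. The optimal order $1/\delta=\Theta(n^k)$ is reached by entangling circuits that vary between measurement rounds~\cite{BBO,ZRM}, and for $k\le2$ by a constant number of non-Clifford Gaussian circuits~\cite{MMO}. Uniformly random Pauli bases cost order $n^{2k}$ or more for mappings on $n$ qubits~\cite{ZRM}. The minimum-weight ternary-tree mapping was reported to achieve order $n^k$ with a product measurement~\cite{JKMN}, but that estimate was later corrected to $n^{2k}$~\cite{MCO}. For JW and $k=2$, optimized product bases also cost order $n^4$~\cite{Clinton}.

In this work, we answer the question affirmatively. For one-body observables and $2n-1$ a power of three, an explicit mapping on $n$ qubits is exactly optimal. For all fixed orders at once, an encoding on $(7+o(1))n$ qubits is asymptotically optimal, leading constant included. We then prove that, with Clifford encodings and Pauli bases, asymptotic optimality for two-body observables is impossible with $o(n)$ ancillas. In this model $\Theta(n)$ ancillas are therefore necessary and sufficient.

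\subsection*{Sample complexity of an encoding}

{\it Majorana observables.---}
We identify the Fock space with $n$ qubits through JW. For $S\subseteq\{1,\ldots,2n\}$, let $\gamma_S$ be the product of the Majorana operators $\gamma_j$, $j\in S$, with a phase that makes it Hermitian. For sets of even size, $\gamma_S$ and $\gamma_{S'}$ commute exactly when $|S\cap S'|$ is even. The global sample complexity parameter at order $k$ is
\begin{equation}
 \delta(n,k)=\min_w\max_\rho\sum\nolimits_{|S|=2k}w_S\langle\gamma_S\rangle_\rho^2,
\end{equation}
where $w$ runs over probability vectors. Measuring the pairs of a uniformly random perfect matching of the Majorana operators gives~\cite{ZRM}
\begin{equation}\label{eq:p}
 \delta(n,k)\ge p_{n,k}:=\frac{\binom nk}{\binom{2n}{2k}}
 =\frac{(2k-1)!!}{\prod_{j=1}^k(2n-2j+1)}.
\end{equation}
For $k=1$ this is an equality, $\delta(n,1)=1/(2n-1)$, because the $2n-1$ observables $\gamma_{\{1,j\}}$ anticommute pairwise. For every fixed $k$, it is known that $\max_\rho\sum_{|S|=2k}\langle\gamma_S\rangle_\rho^2=(1+o(1))\binom nk$ as $n\to\infty$~\cite{ACKK,Linz}. Hence
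\begin{equation}\label{eq:global}
 \delta(n,k)=(1+o(1))\,p_{n,k}.
\end{equation}

{\it Encodings and settings.---}
An {\it encoding with $a$ ancillas} is an isometry $V|\psi\rangle=U(|\psi\rangle\otimes|0\rangle^{\otimes a})$ with $U$ a Clifford unitary. The Clifford condition keeps the Majorana operators Pauli strings. Without it, a Naimark dilation would make our question trivial. For $a=0$ we call $V$ a {\it mapping}. Any $2n$ pairwise anticommuting Pauli strings on $n$ qubits define a mapping. Indeed, their commutation matrix is invertible over $\F_2$, so they are independent, and they obey the same relations as the $\gamma_j$.

A {\it setting} is a product basis $b\in\{X,Y,Z\}^{n+a}$. A Pauli string is {\it readable} in $b$ if each of its letters is $\id$ or the corresponding letter of $b$. The setting {\it reveals} $S$ if $WV=\pm V\gamma_S$ for some readable string $W$. In that case a signed product of the single-qubit outcomes is a sharp measurement of $\gamma_S$. We define
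\begin{equation}
 \dloc(V,k)=\max\,\min_{|S|=2k}\Pr\nolimits_b[\,b\text{ reveals }S\,],
\end{equation}
with the maximum taken over distributions of $b$, and we refer to $1/\dloc$ as the {\it cost}. Averaging over the rounds that reveal each $S$ estimates all $\langle\gamma_S\rangle$ within $\epsilon$, with constant confidence, from $O(k\log n/(\epsilon^2\dloc))$ copies.

The observables revealed by one setting commute. Theorem~1 of Ref.~\cite{Xu} bounds $\delta$ below by the inverse fractional chromatic number of the frustration graph, so
\begin{equation}\label{eq:upper}
 \dloc(V,k)\le\delta(n,k).
\end{equation}
For a mapping, Theorem~3 of Ref.~\cite{Xu} gives $\dloc=\delta_\tau$ for the partition $\tau$ into single qubits. Thus for $a=0$ nothing is gained by allowing general single-qubit POVMs.

{\it Tree mappings.---}
Take a rooted tree whose $n$ nodes are qubits. Each node has three downward links, labelled $X,Y,Z$, and $2n+1$ of these links end in a leg instead of a node. The labels on the path from the root to a leg form a Pauli string, and any $2n$ of these strings define a {\it tree mapping}. JW, parity, BK and the mapping of Ref.~\cite{JKMN} are all of this form~\cite{Bonsai}. They set the baseline.

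\begin{proposition}\label{prop:tree}
Every tree mapping $V$ satisfies $1/\dloc(V,k)\ge(n/6k)^{2k}$ for $1\le k\le n$.
\end{proposition}

The proof in Supplemental Material (SM) Sec.~\ref{sec:A} finds that many observables of which no two share a setting. For fixed $k$, tree mappings thus gain only a constant factor over measuring the observables one at a time.

\subsection*{An exactly optimal one-body mapping}

Index the Pauli matrices by the field $\F_3$, so that $(\sigma_0,\sigma_1,\sigma_2)=(X,Y,Z)$. For $r\ge1$, let $\Xi$ contain one vector from each pair $\{\xi,-\xi\}$ of nonzero vectors of $\F_3^r$. On $|\Xi|=(3^r-1)/2$ qubits we define
\begin{equation}\label{eq:simplex}
 P_v=\bigotimes\nolimits_{\xi\in\Xi}\sigma_{\xi\cdot v},\qquad v\in\F_3^r .
\end{equation}
These are the words of the ternary simplex code, written with Pauli letters. The underlying tripartitions of $\F_3^r$ were used by Leader and Tan to construct odd covers of complete graphs and hypergraphs~\cite{LT}; see also Ref.~\cite{Buchanan}. The anticommutation below is the Pauli form of that construction. We exploit the second property.

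\begin{lemma}\label{lem:simplex}
For $v\ne v'$, the strings $P_v$ and $P_{v'}$ anticommute. Up to a phase, their product is readable in the setting $P_{-v-v'}$.
\end{lemma}

\begin{proof}
The two strings differ on the qubits with $\xi\cdot(v-v')\ne0$. There are $(3^r-3^{r-1})/2=3^{r-1}$ such qubits, an odd number. On each of them the product is the third Pauli matrix. Its index is $-\xi\cdot(v+v')$, since the three elements of $\F_3$ sum to zero. Elsewhere the product is $\id$.
\end{proof}

For $r=2$ the nine strings are
\begin{equation}
\begin{matrix}
XXXX, & XYYY, & XZZZ,\\
YXYZ, & YYZX, & YZXY,\\
ZXZY, & ZYXZ, & ZZYX.
\end{matrix}
\end{equation}
The last eight split into four pairs whose products are $\id XXX$, $X\id XX$, $XX\id X$ and $XXX\id$, up to phases. The single setting $XXXX$ reads all four.

\begin{theorem}\label{thm:one}
If $2n-1=3^r$ with $r\ge1$, there is a mapping $V$ for which $2n-1$ settings reveal all quadratic observables. Consequently,
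\begin{equation}
 \dloc(V,1)=\delta(n,1)=1/(2n-1).
\end{equation}
For every $n\ge2$, there is a mapping for which $9(2n-1)$ settings suffice.
\end{theorem}

For the first claim, add one qubit and take the $2n$ anticommuting strings
\begin{equation}\label{eq:map}
 \gamma_v\mapsto P_v\otimes X,\qquad \gamma_\infty\mapsto\id\otimes Y.
\end{equation}
By Lemma~\ref{lem:simplex}, the setting $P_c\otimes Z$ reveals $\{v,-c-v\}$ for each $v\ne c$, and it also reveals $\{c,\infty\}$. These pairs form a perfect matching, and every pair occurs for exactly one $c\in\F_3^r$. Equation~\eqref{eq:upper} gives optimality. The second claim is proved in SM Sec.~\ref{sec:B}.

On $n=14$ modes, for example, this mapping needs $27$ settings, while JW needs at least $196$. The strings $P_v$ have full weight, so the mapping is designed for readout rather than for time evolution. SM Sec.~\ref{sec:B} also shows that they are obtained from the complete ternary tree by a fixed circuit with $r-1$ layers of three-qubit Clifford gates.

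\subsection*{Asymptotically optimal encodings for all orders}

The strings $P_v$ have a further property. The translation $v\mapsto v+t$ permutes all $3^r$ of them, yet on each qubit it is only a cyclic shift of $X,Y,Z$. Such a shift can be selected by measuring three control qubits. A linear number of ancillas therefore lets the setting choose a permutation of the Majorana operators from a large family.

\begin{theorem}\label{thm:all}
There is an absolute constant $C$ with the following property. For all large $n$, there are an encoding $V$ with at most $(6+Cn^{-1/6})n$ ancillas and one distribution of settings such that, for every $k$ and every $S$ of size $2k$,
\begin{equation}
 \Pr[\,b\text{ reveals }S\,]\ge(1-Ck^2n^{-1/6})\,p_{n,k}.
\end{equation}
In particular, $\dloc(V,k)=(1-o(1))\,\delta(n,k)$ for each fixed $k$.
\end{theorem}

We arrange the Majorana operators in $R=\Theta(n^{1/6})$ rows, each a copy of $\F_3^r$ with its own simplex register. A random setting has the following effect:
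\begin{enumerate}
\item Each row is translated at random, and a fixed permutation mixes the rows. With high probability, the elements of $S$ now lie in different rows.
\item The same step is repeated. The elements of $S$ now occupy independent and nearly uniform rows.
\item Each register is measured in a random setting $P_c$. This reveals $S$ if its elements share rows in pairs and each of these rows uses the correct $c$.
\end{enumerate}
The control qubits come from measurement-based computation~\cite{RB}, and the two mixing rounds follow the Feistel argument of Luby and Rackoff~\cite{LR}. All qubits are measured at the same time, without feed-forward. The proof is in SM Sec.~\ref{sec:C}.

Reproducing the uniformly random matching behind Eq.~\eqref{eq:p} would take $(2n-1)!!$ different settings, and hence $\Omega(n\log n)$ qubits. Theorem~\ref{thm:all} reaches the same leading constant with $O(n)$ qubits. If a constant factor in the cost is acceptable, the fraction of ancillas can be made small.

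\begin{corollary}\label{cor:few}
Fix $k$ and $0<\theta\le1$. For large $n$, some encoding with at most $\theta n$ ancillas has cost at most $C_k(n/\theta)^k$, where $C_k$ depends only on $k$.
\end{corollary}

\subsection*{Linearly many ancillas are necessary}

In view of Theorem~\ref{thm:one}, one might hope to remove the ancillas from Theorem~\ref{thm:all}. This already fails for two-body observables, whatever the weight of the Pauli strings.

\begin{theorem}\label{thm:lower}
Let $V_n$ be encodings with $a_n$ ancillas, for an infinite set of $n$, such that $\dloc(V_n,2)\ge(1-o(1))\,\delta(n,2)$. Then $a_n\ge n/154$ for all large $n$ in this set.
\end{theorem}

The proof in SM Sec.~\ref{sec:D} compares four independent settings. Since a qubit has only three Pauli bases, the settings agree on at least a fraction $1/27$ of the qubits on average. With few ancillas, they must then reveal about $2n/54$ independent observables in common. On the other hand, a nearly optimal setting is described by an almost perfect matching, any two edges of which are close to independent. The union of four such matchings has components of size at least $65$ almost everywhere, which leaves room for only about $2n/65$ common observables.

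{\it Conclusion and outlook.---}
The loss from restricting fermionic shadow tomography to single-qubit measurements is a property of the encoding. It is of order $n^k$ for tree mappings. It vanishes for one-body observables under the simplex mapping when $2n-1$ is a power of three, and it vanishes asymptotically at every fixed order with linearly many ancillas. Entangling gates are still needed to enter these encodings, but they form a single Clifford circuit that is the same in every round.

We have not determined the best cost of ancilla-free mappings for $k\ge2$. Theorem~\ref{thm:lower} excludes the optimal leading constant at $k=2$, but it does not exclude a cost of $O(n^2)$. It also says nothing about non-Pauli measurements on a code with ancillas. The exact ancilla rate between $1/154$ and $6$ is open, and so is the set of $n$ that admit an exactly optimal one-body mapping.

\onecolumngrid
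\setcounter{secnumdepth}{4}
\renewcommand\thesection{\Alph{section}}
\section*{Supplemental Material}

Section~\ref{sec:A} treats tree mappings (Proposition~\ref{prop:tree}). Section~\ref{sec:B} completes Theorem~\ref{thm:one} and gives a circuit for the simplex strings. Section~\ref{sec:C} constructs the encodings of Theorem~\ref{thm:all} and Corollary~\ref{cor:few}. Section~\ref{sec:D} proves the lower bound on the number of ancillas (Theorem~\ref{thm:lower}).

\section{Lower bound for tree mappings}\label{sec:A}

Give the upward link of each node the label $\id$. The product of the strings of two legs is then supported on the nodes of the path between them. At each such node, its letter is the product of the two labels that the path uses there.

Consider two different paths of this kind through a common link. Follow them from that link in a direction in which they end at different legs. They enter some node together and leave it along different links. Their letters at that node are distinct and different from $\id$, so no setting reads both strings.

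\begin{proof}[Proof of Proposition~\ref{prop:tree}]
Put $s=2n/(3k)$. We may assume $s>4$, since otherwise the bound is at most one. We count only the $2n$ legs used by the mapping.

Choose a lowest node with at least $s$ legs below it, and cut off its subtree. Each of its three branches has fewer than $s$ legs, so the piece has fewer than $3s$. After $j\le k-1$ such cuts, at least $2n-3sj\ge3s$ legs remain. We therefore obtain $k$ disjoint connected pieces, each with at least $s$ legs.

In each piece, choose a lowest node with at least $s/4$ legs of the piece below it. It has fewer than $3s/4$ of them. The link above this node thus splits the piece into two parts with at least $s/4$ legs each.

Form $S$ by taking one leg from each of the $2k$ parts. The string of $S$ is a product of $k$ path strings, one inside each piece. Two different sets $S$ have different paths in some piece, and both paths use the chosen link. The other pieces act trivially there, so no setting reveals both sets. There are at least $(s/4)^{2k}=(n/6k)^{2k}$ sets, and their probabilities of being revealed sum to at most one.
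\end{proof}

For JW on $14$ modes, the link between qubits $7$ and $8$ has $14$ legs on each side. This gives the bound $14^2=196$ quoted in the main text.

\section{The simplex mapping}\label{sec:B}

\subsection{Arbitrary numbers of modes}

\begin{proof}[Proof of the second claim of Theorem~\ref{thm:one}]
Choose $r\ge1$ with $3^r\le2n-1<3^{r+1}$, and start from the $3^r+1$ strings in Eq.~\eqref{eq:map}. Select $n-(3^r+1)/2<3^r$ of them. Replace each selected string $A$ by $A\otimes X$, $A\otimes Y$ and $A\otimes Z$, using a new qubit for each $A$. The result is a list of $2n$ anticommuting strings on $n$ qubits.

For each $c\in\F_3^r$, orient the edges of the perfect matching revealed by $P_c\otimes Z$. Extend this setting in nine ways, indexed by $(i,j)\in\F_3^2$: measure the new qubits of all tails in $\sigma_i$, and those of all heads in $\sigma_j$. If two strings come from different original strings, their product is read by an extension of the setting that matches those originals. If they come from the same one, their product is a Pauli matrix on one new qubit, and it is read as well. We have used $9\cdot3^r\le9(2n-1)$ settings.
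\end{proof}

\subsection{A circuit from the ternary tree}

Label three qubits by $u\in\F_3$, and consider the assignment
\begin{equation}\label{eq:fourier}
 \sigma_j\text{ on qubit }u\ \longmapsto\ \pm\,\sigma_j\otimes\sigma_{j+u}\otimes\sigma_{j+2u}.
\end{equation}
Two distinct images differ in three places if they have the same $u$, and in two places otherwise. The three images with a given $u$ multiply to a phase. The assignment therefore preserves the Pauli relations and is realized by a Clifford gate.

Write the points of $\F_3^r$ as $(u,v)$ with $v\in\F_3^{r-1}$. Suppose that $(u,v)$ is represented by $\sigma_u$ on a root qubit and by $P_v$ on the $u$-th of three registers. For every $\xi$, apply the gate~\eqref{eq:fourier} to the three qubits labelled $\xi$. The letters become $\sigma_u$ on the root and $\sigma_{iu+\xi\cdot v}$, $i\in\F_3$, on the registers. Up to sign, this is $P_{(u,v)}$ for the representatives $(1,0)$ and $(i,\xi)$. By induction, $r-1$ layers convert the complete ternary tree of depth $r$ into the strings~\eqref{eq:simplex}.

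\section{Construction of the encoding for all orders}\label{sec:C}

\subsection{Shifts selected by measurement}

\begin{lemma}\label{lem:gadget}
There is a Clifford isometry $D$ from one qubit to three control qubits and one output qubit with the following property. For each $t\in\F_3$ there is a setting of the controls such that, for every $j\in\F_3$, $D\sigma_j=\pm(W\otimes\sigma_{j+t})D$ for some readable string $W$.
\end{lemma}

\begin{proof}
Let $B|\psi\rangle={\rm CZ}\,(|\psi\rangle\otimes|+\rangle)$, with the first qubit as the control. Since $(Z\otimes X)B=B$, we have
\begin{equation}
 BZ=(\id\otimes X)B,\qquad
 BX=(X\otimes Z)B=\pm(Y\otimes Y)B,\qquad
 BY=(Y\otimes Z)B=\pm(X\otimes Y)B .
\end{equation}
The control setting $X$ therefore acts on the index as $j\mapsto2-j$, and the control setting $Y$ acts as $j\mapsto j+1$. Let $D$ consist of three copies of $B$, each applied to the previous output. The settings $YYY$, $XXY$ and $XYX$ give $t=0$, $1$ and $-1$.
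\end{proof}

\subsection{Rows and the mixing permutation}

Let $q=3^r$ be the smallest power of three with $q\ge n^{5/6}$. Let $R$ be the smallest even integer with $Rq\ge2n$, and put $n'=Rq/2$. Then $R=\Theta(n^{1/6})$ and $n'=(1+O(1/R))n$. We call $u$ the row of the point $(u,v)\in\mathbb{Z}_R\times\F_3^r$.

\begin{lemma}\label{lem:h}
For large $n$, there is a function $h:\F_3^r\to\mathbb{Z}_R$ such that, for all $u\in\mathbb{Z}_R$ and all $d\ne0$,
\begin{equation}\label{eq:h}
 \Bigl|\,\#\{v:h(v)=u\}-\frac qR\,\Bigr|\le\frac q{R^2},
 \qquad
 \#\{v:h(v+d)=h(v)\}\le\frac{2q}R .
\end{equation}
\end{lemma}

\begin{proof}
Choose the $q$ values of $h$ independently and uniformly. Each count has mean $q/R$, and it changes by at most $2$ when one value of $h$ changes. By the bounded differences inequality~\cite{McDiarmid}, it deviates from its mean by more than $q/R^2$ with probability at most $2\exp(-q/(2R^4))=\exp(-\Omega(n^{1/6}))$. There are fewer than $q+R$ counts, so a union bound applies.
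\end{proof}

Define the permutation $\pi(u,v)=(u+h(v),v)$. A {\it row translation} is a map $T(u,v)=(u,v+t_u)$. We call it random if the vectors $t_u\in\F_3^r$ are independent and uniform.

\subsection{Proof of Theorem~\ref{thm:all}}

\noindent{\it The encoding.}\enspace
Let $J_u$, $u\in\mathbb{Z}_R$, be the JW strings on $R/2$ qubits. Give each row a register of $(q-1)/2$ further qubits, and write $P_v^{[u]}$ for $P_v$ acting on register $u$. The $2n'$ strings
\begin{equation}
 \Gamma_{(u,v)}=J_u\otimes P_v^{[u]}
\end{equation}
anticommute pairwise and act on $R/2+R(q-1)/2=n'$ qubits. They define a mapping of $n'$ modes, in any order. After appending $n'-n$ empty modes, we obtain an encoding $V_0$ that represents the $\gamma_j$ by distinct strings $\Gamma_z$. We regard $S$ as the corresponding set of points $z$. For the same reason, there is a Clifford unitary $U$ with $U\Gamma_zU^\dagger=\Gamma_{\pi(z)}$ for all $z$.

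Let $\mathcal D$ apply the isometry $D$ to every register qubit, with the output qubit taking the place of the input. Our encoding is
\begin{equation}
 V=U\,\mathcal D\,U\,\mathcal D\,V_0 ,
\end{equation}
where no factor acts on controls created earlier. It has at most $7n'$ qubits, and hence at most $(6+O(1/R))n$ ancillas.

\noindent{\it The settings.}\enspace
Given a row translation $T$, choose the controls of qubit $\xi$ in register $u$ to produce the shift $\xi\cdot t_u$. Lemma~\ref{lem:gadget} then gives $\mathcal D\,\Gamma_z=\pm(W_z\otimes\Gamma_{T(z)})\,\mathcal D$ for every $z$, with $W_z$ readable.

Choose the two layers of controls in this way from independent random row translations $T_1$ and $T_2$. Measure the final register $u$ in the setting $P_{c_u}$, with independent uniform $c_u\in\F_3^r$. Measure the remaining $R/2$ qubits in $Z$. Products of readable strings are readable, so up to a phase
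\begin{equation}\label{eq:transport}
 V\gamma_S=\Bigl(W\otimes\prod\nolimits_{z\in S'}\Gamma_z\Bigr)V,
 \qquad S'=\pi T_2\pi T_1(S),
\end{equation}
with $W$ readable on the controls.

\noindent{\it First round.}\enspace
Two distinct points $(u,v)$ and $(u',v')$ are sent by $\pi T_1$ to the rows $u+h(v+t_u)$ and $u'+h(v'+t_{u'})$. These rows coincide with probability at most $2/R$. For $u\ne u'$, this follows from the first bound in Eq.~\eqref{eq:h} after conditioning on $t_{u'}$. For $u=u'$, it is the second bound. Thus the points of $\pi T_1(S)$ lie in $2k$ distinct rows with probability at least $1-4k^2/R$.

\noindent{\it Second round.}\enspace
Condition on such a $T_1$. The points now receive independent translations from $T_2$, so their final rows are independent. By Eq.~\eqref{eq:h}, each point reaches each row with probability at least $(1-1/R)/R$. There are $(2k-1)!!\,R(R-1)\cdots(R-k+1)$ assignments that put exactly two points into each of $k$ rows.

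\noindent{\it Readout.}\enspace
For any such assignment, the factors $J_u$ in Eq.~\eqref{eq:transport} cancel. Each of the $k$ registers carries a product $P_vP_{v'}$, which is readable when $c_u=-v-v'$ by Lemma~\ref{lem:simplex}. This happens in all $k$ rows with probability $q^{-k}$. Whenever $4k^2\le R$, we obtain
\begin{align}
 \Pr[\,b\text{ reveals }S\,]
 &\ge\Bigl(1-\frac{4k^2}R\Bigr)(2k-1)!!\,R(R-1)\cdots(R-k+1)\Bigl(\frac{1-1/R}{R}\Bigr)^{2k}q^{-k}\nonumber\\
 &\ge\bigl(1-O(k^2/R)\bigr)\frac{(2k-1)!!}{(2n')^k}
 \ \ge\ \bigl(1-O(k^2/R)\bigr)\,p_{n,k}.
\end{align}
The last step uses $n'=(1+O(1/R))n$ and Eq.~\eqref{eq:p}, and all implied constants are absolute. For $4k^2>R$, the claimed bound is trivial once $C$ is large. The final statement of the theorem follows from Eqs.~\eqref{eq:global} and~\eqref{eq:upper}. \qed

\subsection{Proof of Corollary~\ref{cor:few}}

Put $n_0=\lfloor\theta n/7\rfloor$, and let $3^d$ be the smallest power of three that is at least $n/n_0$. Write $2n$ as a sum of $2n_0$ odd positive integers $g_j\le3^d$. For each $j$, take a ternary tree with $g_j$ legs and depth at most $d$, on its own $(g_j-1)/2$ qubits. Let $A_{j,i}$ be its strings, with $A_{j,1}=\id$ if $g_j=1$. If $J_j$ are the JW strings on $n_0$ further qubits, then the strings $J_j\otimes A_{j,i}$ define a mapping on exactly $n$ qubits.

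Encode those $n_0$ qubits by Theorem~\ref{thm:all}, which adds at most $\theta n$ ancillas for large $n$. Measure them as in that theorem, and measure the tree qubits in independent uniform Pauli bases.

The string of $S$ is the product of two factors. The first is a monomial in the $J_j$ of even degree at most $2k$, which is revealed with probability $\Omega_k(n_0^{-k})$. The second is a string of weight at most $2kd$ on the trees, which is readable with probability at least $3^{-2kd}\ge(n_0/3n)^{2k}$. The two events are independent, so the cost is $O_k((n^2/n_0)^k)=O_k((n/\theta)^k)$. \qed

\section{Lower bound on the number of ancillas}\label{sec:D}

We prove Theorem~\ref{thm:lower}. Write $a=a_n$ and $p=p_{n,2}=\Theta(n^{-2})$. By the hypothesis and Eq.~\eqref{eq:p}, there is a distribution of settings that reveals each four-set $S$ with probability
\begin{equation}\label{eq:hyp}
 \mu(S)\ge(1-\eta)\,p,\qquad\text{where }1/n\le\eta=o(1).
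\end{equation}
Put $K=\eta^{-1/10}$. All implied constants below are absolute.

The sets of all sizes revealed by a setting form a vector space $\mathcal R$ over $\F_2$ under symmetric difference. The corresponding operators commute, so $\dim\mathcal R\le n$. Draw four independent settings, with spaces $\mathcal R_1,\ldots,\mathcal R_4$. We bound
\begin{equation}
 \Delta=\E\,\dim(\mathcal R_1\cap\mathcal R_2\cap\mathcal R_3\cap\mathcal R_4)
\end{equation}
from both sides.

\subsection{Product bases have much in common}

\begin{lemma}\label{lem:common}
For any encoding and any distribution of settings, $\Delta\ge(n-26a)/27$.
\end{lemma}

\begin{proof}
Regard Pauli strings modulo phases as a symplectic space over $\F_2$. Let $\mathcal Z$ be the stabilizer of the image of $V$, of dimension $a$. Each $W\in\mathcal Z^\perp$ satisfies $WV=\pm V\gamma_S$ for a unique $S$. The map $W\mapsto S$ is linear and has kernel $\mathcal Z$.

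Suppose that the four settings agree on $t$ qubits. The strings readable in all of them form an isotropic space $L$ of dimension $t$. Let $\nu$ be the rank of the symplectic pairing between $L$ and $\mathcal Z$. Then
\begin{equation}
 \dim(L\cap\mathcal Z^\perp)=t-\nu,\qquad
 \dim(L\cap\mathcal Z)\le\dim(L^\perp\cap\mathcal Z)=a-\nu .
\end{equation}
The image of $L\cap\mathcal Z^\perp$ thus has dimension at least $t-a$, and it lies in every $\mathcal R_i$. Four independent draws from one distribution on three letters agree with probability at least $1/27$. Hence $\E\,t\ge(n+a)/27$, which gives the claim.
\end{proof}

\subsection{Nearly optimal settings are matchings}

For each setting, fix a largest matching $M$ on $\{1,\ldots,2n\}$ such that the union of any two of its edges is revealed. Put $m=|M|$. Call a four-set {\it heavy} if $\mu(S)>2p$, and call a pair $e$ {\it heavy} if $\Pr[e\in M]>K/n$.

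\begin{lemma}\label{lem:matching}
Under Eq.~\eqref{eq:hyp}:
(i) $\E(n-m)=O(\eta n)$;
(ii) the expected number of revealed heavy four-sets is $O(\eta n^2)$;
(iii) the expected number of heavy edges in $M$ is $O(n/K)$.
\end{lemma}

\begin{proof}
Fix a setting and a point $x$. Revealed four-sets have even intersections. After deleting $x$, those containing $x$ therefore become triples, any two of which share exactly one point. If no point lies in four of these triples, then each point of a given triple lies in at most two others, and there are at most $7$ triples.

Otherwise some point $y$ lies in four triples. A triple avoiding $y$ would have to meet four disjoint pairs, so every triple contains $y$. The pair $\{x,y\}$ and the remaining pairs of the triples then form a matching. All unions of two of its edges are revealed, because $\mathcal R$ is a vector space. Hence there are fewer than $m$ triples.

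Summing over $x$, a setting reveals at most $\frac n2\max(7,m)$ four-sets. For $n\ge7$ this yields
\begin{equation}
 (1-\eta)\binom n2\le\sum_S\mu(S)\le\min\Bigl\{\frac n2(\E\,m+7),\ \frac{n^2}2\Bigr\},
\end{equation}
which proves (i). It also shows that the nonnegative numbers $\mu(S)-(1-\eta)p$ sum to $O(\eta n^2)$. Every family $\mathcal B$ of four-sets therefore obeys
\begin{equation}\label{eq:family}
 \sum\nolimits_{S\in\mathcal B}\mu(S)\le p\,|\mathcal B|+O(\eta n^2).
\end{equation}
For the family of heavy four-sets, $p|\mathcal B|$ is at most half of the left-hand side. This proves (ii).

There are at most $n^2/K$ heavy pairs, and at most $2n^4/K$ four-sets contain one. By Eq.~\eqref{eq:family} and $\eta\le1/K$, the expected number of these sets that are revealed is $O(n^2/K)$. A matching $M$ with $f$ heavy edges produces at least $f(m-1)/2$ of them. Since $fn\le f(m-1)+n(n-m+1)$, part (i) gives $\E f=O(n/K)$.
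\end{proof}

\subsection{Four such matchings have large components}

Let $M_1,\ldots,M_4$ be the matchings of the four settings. A word $i_1\cdots i_\ell$ over $\{1,2,3,4\}$ defines a walk. It starts at a uniform point $x_0$, and $x_j$ is the partner of $x_{j-1}$ in $M_{i_j}$, if there is one. Each step is injective where it is defined. Consequently,
\begin{equation}\label{eq:subuniform}
 \Pr[\,x_j=x\mid M_1,\ldots,M_4\,]\le1/(2n)\quad\text{for all }j\text{ and }x.
\end{equation}
Call a nonempty word {\it admissible} if consecutive letters differ and no letter occurs more than twice. Its length is at most $8$.

\begin{lemma}\label{lem:walk}
Under Eq.~\eqref{eq:hyp}, the walk of an admissible word is defined and satisfies $x_\ell\ne x_0$ with probability $1-o(1)$.
\end{lemma}

\begin{proof}
Call the walk {\it good} if it is defined, none of its edges is heavy, and any two edges with the same letter are distinct and have a union that is not heavy.

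Fix a sequence of points that a good walk could follow. A letter used once requires a given edge to lie in its matching, which has probability at most $K/n$. A letter used twice requires a given four-set to be revealed, which has probability at most $2p\le(K/n)^2$ for large $n$. The matchings are independent, so the sequence occurs with probability at most $(2n)^{-1}(K/n)^\ell$. Summing over the interior points gives, for all $x$ and $y$,
\begin{equation}\label{eq:ends}
 \Pr[\,\text{good},\ x_0=x,\ x_\ell=y\,]=O(K^8/n^2).
\end{equation}

We show by induction on $\ell$ that the walk is good with probability $1-o(1)$. By Eq.~\eqref{eq:subuniform} and Lemma~\ref{lem:matching}(i) and (iii), a step is undefined or heavy with probability $O(1/K)$. This settles words without a repeated letter.

Now suppose that a letter $i$ occurs at positions $s<t$. Call an ordered pair of points {\it bad} if both lie in one edge of $M_i$, or if they lie in two edges of $M_i$ with heavy union. By Lemma~\ref{lem:matching}(ii), the expected number of bad pairs is $O(n+\eta n^2)=O(\eta n^2)$. We must show that $(x_s,x_{t-1})$ is rarely bad.

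The subword between positions $s$ and $t$ is nonempty, admissible and shorter, and it does not contain $i$. By Eq.~\eqref{eq:subuniform}, we get an upper bound by starting its walk at a uniform point instead of $x_s$. That walk is independent of $M_i$, and it is good with probability $1-o(1)$ by induction. By Eq.~\eqref{eq:ends}, its endpoints form a bad pair with probability $o(1)+O(\eta K^8)=o(1)$. This completes the induction.

Finally, summing Eq.~\eqref{eq:ends} over $x=y$ shows that the walk is good and closed with probability $O(K^8/n)=o(1)$.
\end{proof}

There are $1+4+12+24+24=65$ words without a repeated letter, counting the empty word. By Lemma~\ref{lem:walk}, all their walks from $x_0$ are defined with probability $1-o(1)$. Suppose that two of them end at the same point. Delete the common prefix of the two words, run the rest of the first backwards, and then run the rest of the second. This is a closed walk of an admissible word. By Eq.~\eqref{eq:subuniform} and Lemma~\ref{lem:walk}, it occurs with probability $o(1)$.

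In expectation, all but $o(n)$ points therefore lie in components of $M_1\cup\cdots\cup M_4$ with at least $65$ points. The expected number of components is at most $2n/65+o(n)$.

\subsection{Proof of Theorem~\ref{thm:lower}}

Let $\mathcal U_i\subseteq\mathcal R_i$ consist of the unions of an even number of edges of $M_i$. It has dimension $|M_i|-1$, and hence codimension at most $n-|M_i|+1$ in $\mathcal R_i$. A set that belongs to all four spaces $\mathcal U_i$ is a union of components of $M_1\cup\cdots\cup M_4$. Thus
\begin{equation}
 \dim\bigcap_{i=1}^4\mathcal R_i\le\#\{\text{components}\}+\sum_{i=1}^4\bigl(n-|M_i|+1\bigr).
\end{equation}
Taking expectations and using Lemmas~\ref{lem:common} and~\ref{lem:matching}(i), we find
\begin{equation}
 \frac{n-26a}{27}\le\Delta\le\frac{2n}{65}+o(n).
\end{equation}
It follows that $a\ge(11/1690-o(1))\,n$. Since $11/1690>1/154$, the theorem is proved. \qed

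\end{document}
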